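\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\EA}{\mathsf{EA}}
\newcommand{\ESW}{\mathsf{ESW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\maxEg}{\textnormal{\textsc{maxESW}}}
\newcommand{\Prune}{\textnormal{\texttt{Prune}}}
\newcommand{\Rand}{\textnormal{\texttt{RandAlgo}}}

\title{One Greedy Rule for Egalitarian Welfare\\ in Symmetric Friends Appreciation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elkind, Flammini and Varricchio proved that the egalitarian welfare of a symmetric \emph{Friends Appreciation} ($\FA$) game with $n$ agents can be approximated within $2-\frac{4}{n+2}$ in polynomial time. Their algorithm has three stages and solves a sequence of b-matching problems. We replace the three stages by one rule for deleting edges, and analyze it by comparing two degrees. The proof uses no external result and gives the slightly better ratio $2-\frac{6}{n+3}$ for $n\ge 3$. Keeping their constructions, we also shorten the proofs of two more of their theorems. One is the randomized $(2-\frac{5}{n+3})$-approximation for general $\FA$ games, measured by the least expected utility, where we also repair a gap. The other is the $O(n^{1-\epsilon})$-inapproximability under \emph{Enemies Aversion}, which assumes $\mathsf{P}\ne\mathsf{NP}$ and still rests on the hardness of graph coloring.
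\end{abstract}

\section{Introduction}
A hedonic game~\cite{DG} asks how to divide agents into coalitions when each of them cares only about who is in her own. In the games of Dimitrov et al.~\cite{DBHS}, an agent regards every other agent as a friend or as an enemy. Under \emph{Friends Appreciation} ($\FA$) one friend outweighs all enemies, and under \emph{Enemies Aversion} ($\EA$) one enemy outweighs all friends.

Elkind, Flammini and Varricchio~\cite{EFV} asked how well one can approximate the \emph{egalitarian welfare} of these games, that is, the utility of the worst-off agent. Under $\FA$, the obstacle is an agent with a single friend. Her utility is close to $0$ in a coalition that contains almost everyone, so large coalitions must be broken up, and yet nobody may be left without a friend. The main algorithmic theorem of~\cite{EFV}, which has the longest proof in that paper, overcomes this obstacle when friendship is symmetric. Our purpose is to give it a short proof.

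\subsection{Our Contribution}
Theorem~8 of~\cite{EFV} gives a deterministic polynomial-time $(2-\frac{4}{n+2})$-approximation for symmetric $\FA$ games. Its algorithm builds stars around the agents with one friend, distributes a second class of agents by b-matchings, and then peels off the remaining agents in ones and twos. We use one rule instead:
\begin{quote}
\emph{While some edge of the friendship graph has both endpoints of degree at least $2$, delete such an edge with the largest sum of degrees.}
\end{quote}
What remains is a set of stars. By looking at the last deletion that touched a leaf of a star, we show that the star either has at most $\frac{n+1}{2}$ agents or is kept together by every optimal partition. This gives the ratio $2-\frac{6}{n+3}<2-\frac{4}{n+2}$ for $n\ge3$ (Theorem~\ref{thm:main}); smaller instances are trivial. The whole proof consists of Observation~\ref{obs:basic} and Section~\ref{sec:sym}.

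We also revisit two other principal results of~\cite{EFV}. For these, the constructions are theirs and only the analysis changes. Theorem~\ref{thm:EA} is their inapproximability theorem for $\EA$, with a shorter calculation. Theorem~\ref{thm:rand} is their randomized guarantee for $\FA$, in terms of expected utilities. In the nontrivial case we use a coin whose bias depends only on $n$, which removes an optimization step and repairs a gap (Remark~\ref{rem:gap}). We do not revisit their NP-hardness proof for $\FA$, their linear approximation ratios, or their exactly solvable cases.

\subsection{Related Work}
The closest work is~\cite{EFV}, and we know of no other proof of its Theorem~8. We keep two of its ideas. First, instances in which everyone has at least two friends are handled by keeping all friends together. Second, in the other instances it suffices to give everyone a friend, in a coalition that either holds at most about half of the agents or already gives its members the optimal welfare. What is new is the way such coalitions are found.

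Partitions into stars are classical. It is folklore that a minimal edge cover is a star forest, and the star-factor theorem of Las Vergnas~\cite{LV} and Amahashi and Kano~\cite{AK} determines when the stars can be kept small. Harada et al.~\cite{HOSY} minimize the largest star using alternating paths. We therefore claim no novelty for the existence of balanced star forests. Our point is that greedy deletion provides all the balance needed here, without any of these tools.

For simple symmetric fractional hedonic games, Aziz et al.~\cite{AGGMT} give a $3$-approximation of the egalitarian welfare. Ma et al.~\cite{MHCLZ} improve the ratio to $2$ using stars grown from a maximum matching. Pagano and Schlenga~\cite{PS} approximate the Nash welfare of games with friends and enemies using packings by edges and triangles.

\section{Model and Preliminaries}
We use the model of~\cite{EFV}.

\subsection{Friends and Enemies Games}
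Let $\agents$ be a set of $n$ agents. Agent $i$ has a set of friends $F_i\subseteq\agents\setminus\{i\}$, and the other agents form her set of enemies $E_i$. Put $f_i=|F_i|$ and $f_{\min}=\min_i f_i$. Her utility in a coalition $C\ni i$ is
\[
u_i(C)=|C\cap F_i|-\tfrac1n|C\cap E_i|\ \text{ under }\FA,
\qquad
u_i(C)=|C\cap F_i|-n\,|C\cap E_i|\ \text{ under }\EA.
\]
For a partition $\pi$ of $\agents$, let $\pi(i)$ be the coalition of $i$, and let $u_i(\pi)=u_i(\pi(i))$. The partition $\{\agents\}$ is the \emph{grand coalition}. The \emph{friendship graph} has an arc from $i$ to each $j\in F_i$. An instance is \emph{symmetric} if all friendships are mutual, and we then view this graph as undirected.

\subsection{Egalitarian Welfare and Approximation}
The problem \maxEg\ is to maximize $\ESW(\pi)=\min_i u_i(\pi)$, and $\opt$ denotes the maximum. An algorithm is a \emph{$\rho$-approximation} if its output $\pi$ always satisfies $\ESW(\pi)\ge\opt/\rho$. For a randomized algorithm we require, as in~\cite{EFV}, that $\mathbb{E}[u_i(\pi)]\ge\opt/\rho$ for every agent $i$.

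\begin{remark}\label{rem:trivial}
If some agent has no friend, then $\opt=0$ and the partition into singletons is optimal. Otherwise, if $n=2$, the grand coalition is optimal. Our algorithms for $\FA$ return these partitions in these cases, so in Section~\ref{sec:FA} we assume $f_{\min}\ge1$ and $n\ge3$.
\end{remark}

\section{Enemies Aversion}
\begin{theorem}[{\cite[Theorem 1]{EFV}}]\label{thm:EA}
Unless $\mathsf{P}=\mathsf{NP}$, \maxEg\ under $\EA$ has no polynomial-time $O(n^{1-\epsilon})$-approximation for any fixed $\epsilon>0$, even on symmetric instances.
\end{theorem}

We use the reduction of~\cite{EFV}, written in the complement graph. As there, the source of hardness is Zuckerman's theorem~\cite{Z}: for every $\delta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within $N^{1-\delta}$.

\begin{proof}
Take a graph $G$ with $N$ vertices and chromatic number $\chi$, and add $N$ isolated vertices. The $n=2N$ vertices are the agents; two of them are enemies if adjacent, and friends otherwise. An agent placed with an enemy has negative utility. So a partition has nonnegative welfare exactly when it is a proper coloring, and its welfare is then the size of its smallest class minus one.

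Spreading the new vertices evenly over the classes of an optimal coloring of $G$ shows that $\opt\ge\lfloor N/\chi\rfloor\ge N/(2\chi)$. A $\rho$-approximation thus returns a proper coloring in which every class has more than $N/(2\rho\chi)$ vertices, so it colors $G$ with fewer than $4\rho\chi$ colors. If $\rho=O(n^{1-\epsilon})$, then $4\rho\le N^{1-\epsilon/2}$ for large $N$, and Zuckerman's theorem gives $\mathsf{P}=\mathsf{NP}$.
\end{proof}

\section{Friends Appreciation}\label{sec:FA}
We begin with the grand coalition; compare \cite[Observation~2 and Theorem~5]{EFV}.

\begin{observation}\label{obs:basic}
Under $\FA$, with $f_{\min}\ge 1$, the following hold.
\begin{enumerate}
\item[(a)] If $f_i=1$, then $u_i(\agents)=\frac2n$. If $f_i\ge2$, then $u_i(\agents)\ge\frac{n+3}{2n}f_i$.
\item[(b)] We have $0<\opt\le f_{\min}$. In particular, an optimal partition places every agent with a friend.
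\end{enumerate}
\end{observation}
\begin{proof}
Part (a) follows from
\[
u_i(\agents)=f_i-\frac{n-1-f_i}{n}=\frac{n+3}{2n}\,f_i+\frac{n-1}{2n}\,(f_i-2).
\]
Part (b) follows from (a) and the fact that agent $i$ never gets more than $f_i$.
\end{proof}

\subsection{Deterministic Approximation in the Symmetric Case}\label{sec:sym}
Our algorithm deletes edges from an undirected graph. We write $d(x)$ for the degree of $x$ in the current graph, and call an edge $xy$ \emph{removable} if $d(x)\ge2$ and $d(y)\ge2$.

\paragraph{\Prune:} While there is a removable edge, delete a removable edge $xy$ that maximizes $d(x)+d(y)$, breaking ties arbitrarily. Return the connected components.

\medskip
Each deletion takes one scan of the edges, so \Prune\ runs in polynomial time.

\begin{lemma}\label{lem:prune}
Let $G$ be a graph with $n\ge4$ vertices, none of them isolated. Every component $C$ returned by \Prune\ is a star with at least two vertices. Moreover, $|C|\le\frac{n+1}{2}$ or all leaves of $C$ have degree $1$ in $G$.
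\end{lemma}
\begin{proof}
No deletion isolates a vertex, and in the end every edge has an endpoint of degree $1$. Hence the components are stars with at least two vertices.

Let $C$ consist of a center $c$ and a set $L$ of $k$ leaves, and let $m=n-k-1$ be the number of vertices outside $C$. The bound $|C|\le\frac{n+1}{2}$ is equivalent to $k\le m$. It holds if $k\le2$: then $m\ge1$, and so $m\ge2$ because no vertex is isolated.

Now let $k\ge3$, and suppose that some leaf has degree at least $2$ in $G$. Let $vw$, with $v\in L$, be the \emph{last deleted edge that has an endpoint in $L$}, and consider the graph just before this deletion. The edges meeting $L$ are then $vw$ and the $k$ edges of the star; in particular, $w\ne c$. The edge $vc$ is removable as well, yet \Prune\ chooses $vw$. Therefore
\[
d(w)\ge d(c)\ge 3 .
\]
All vertices of $L$ have degree at most $2$, so $w$ lies outside $C$. Its only possible neighbors are $v$, $c$, and the other $m-1$ vertices outside $C$. Let $e=1$ if the edge $cw$ is present, and $e=0$ otherwise. Then
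\[
k+e\le d(c)\le d(w)\le 1+e+(m-1),
\]
that is, $k\le m$.
\end{proof}

\begin{theorem}\label{thm:main}
Under $\FA$, \maxEg\ has a deterministic polynomial-time $(2-\frac{6}{n+3})$-approximation on symmetric instances with $n\ge3$ agents.
\end{theorem}
\begin{proof}
We must give every agent utility at least $\frac{n+3}{2n}\,\opt$. By Observation~\ref{obs:basic}, the grand coalition does so if $f_{\min}\ge2$. It is optimal if $n=3$, since every other partition then contains a singleton.

Otherwise, $n\ge4$ and $\opt\le f_{\min}=1$. Run \Prune\ on the friendship graph, and let $C$ be one of the resulting stars. Every $i\in C$ has a friend in $C$, so
\[
u_i(C)\ge 1-\frac{|C|-2}{n}.
\]
If $|C|\le\frac{n+1}{2}$, this is at least $\frac{n+3}{2n}\ge\frac{n+3}{2n}\,\opt$. If not, Lemma~\ref{lem:prune} says that the center is the only friend of each leaf. By Observation~\ref{obs:basic}(b), an optimal partition then keeps all of $C$ in one coalition. There a leaf has one friend and at least $|C|-2$ enemies, so $\opt\le1-\frac{|C|-2}{n}\le u_i(C)$.
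\end{proof}

Together with Remark~\ref{rem:trivial}, this proves \cite[Theorem~8]{EFV} for all symmetric instances. The next example shows why the order of the deletions matters.

\begin{example}
Let $n\ge8$ be even, and let the friendship graph be the disjoint union of $K_{2,n-4}$ and a single edge. Deleting removable edges in an arbitrary order can leave a star with $n-5$ leaves, for a welfare of $\frac6n$. \Prune\ always deletes an edge at a hub of $K_{2,n-4}$ with the larger current degree. Each hub ends with $\frac{n-4}{2}$ leaves, and the welfare is $\frac12+\frac3n$.
\end{example}

\subsection{Randomized Approximation in the General Case}
We now drop symmetry. Let $\pi^w$ be the partition into the weakly connected components of the friendship graph. Let $\pi'$ be defined in the same way, after keeping only the arcs that leave agents with exactly one friend. The following algorithm is due to~\cite{EFV}.

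\paragraph{\Rand:} Return $\pi^w$ with probability $\alpha$, and $\pi'$ otherwise.

\medskip
The first claim of the next lemma also appears in \cite[Lemma~2]{EFV}. The second lets us treat all agents alike.

\begin{lemma}\label{lem:forced}
Under $\FA$, let $f_{\min}=1$. Then $u_i(\pi')\ge\opt$ if $f_i=1$, and $u_i(\pi')\ge\opt-1$ for every agent $i$.
\end{lemma}
\begin{proof}
Let $\pi^*$ be optimal. By Observation~\ref{obs:basic}(b), $\pi'$ refines $\pi^*$. An agent with one friend is with that friend in both partitions and has no additional enemies in $\pi'$. This proves the first claim.

Let $C=\pi'(i)$. If $C=\{i\}$ or $C$ contains a friend of $i$, then $u_i(C)\ge0\ge\opt-1$. Otherwise, $u_i(C)=-\frac{|C|-1}{n}$, and $C$ contains an agent $j$ with $f_j=1$. The coalition $\pi^*(j)$ contains $C$ and also a friend of $i$, so it has at least $|C|+1$ members. Hence $\opt\le u_j(\pi^*)\le1-\frac{|C|-1}{n}=1+u_i(C)$.
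\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 7]{EFV}}]\label{thm:rand}
Under $\FA$, with $f_{\min}\ge1$ and $n\ge3$, set $\alpha=1$ if $f_{\min}\ge2$ and $\alpha=\frac{n}{2n+1}$ otherwise. Then \Rand\ is a randomized $(2-\frac{5}{n+3})$-approximation: every agent has expected utility at least $\frac{n+3}{2n+1}\,\opt$.
\end{theorem}
\begin{proof}
In $\pi^w$ everyone is with all her friends, so $u_i(\pi^w)\ge u_i(\agents)$. Observation~\ref{obs:basic} thus settles the case $f_{\min}\ge2$. If $f_{\min}=1$, Observation~\ref{obs:basic} and Lemma~\ref{lem:forced} give
\[
(2n+1)\,\mathbb{E}[u_i]=n\,u_i(\pi^w)+(n+1)\,u_i(\pi')\ge
\begin{cases}
2+(n+1)\,\opt & \text{if } f_i=1,\\
(n+3)+(n+1)(\opt-1) & \text{if } f_i\ge2.
\end{cases}
\]
The two bounds are equal, and they are at least $(n+3)\,\opt$ because $\opt\le1$.
\end{proof}

\begin{remark}\label{rem:gap}
The proof in the December 2025 version of~\cite{EFV} uses the bound $u_i(\pi')\ge0$ for agents with $f_i\ge2$. It then sets $\alpha=v/(1+\frac1n+v)$, where $v$ is the least utility in $\pi'$ of an agent with one friend. That bound can fail. Take $n=8$, $F_1=\{2,3\}$, $F_2=\{1,3\}$, $F_3=\{1,2\}$, and $F_i=\{1\}$ for $i\ge4$. Then $v=\frac12$ and $\alpha=\frac4{13}$, so the expected utility of agent $1$ is $\frac4{13}\cdot\frac{11}8-\frac9{13}\cdot\frac58<0$. Their theorem asserts only that a suitable $\alpha$ exists, and Theorem~\ref{thm:rand} confirms it.
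\end{remark}

\section{Conclusions and Future Work}
For symmetric $\FA$ games with $n\ge3$ agents, each having a friend, the grand coalition and one greedy rule suffice for a $(2-\frac{6}{n+3})$-approximation of the egalitarian welfare. Symmetry matters because an edge that gives a leaf a friend also gives one to the center. Our argument therefore does not answer the question of~\cite{EFV} whether general $\FA$ games admit a deterministic polynomial-time constant-factor approximation. It would also be interesting to know whether an equally simple algorithm achieves a constant ratio below $2$ in the symmetric case.

\end{document}
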